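# A\* Sampling by Tiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A\* sampling, introduced by Maddison, Tarlow and Minka, draws an exact sample by searching a random tree of truncated Gumbel variables. We give a short proof of its correctness and of its geometric runtime bound, for an arbitrary rule of splitting space. Each factor in the likelihood of the tree is $\exp(-\text{area})$ for a rectangle, and these rectangles tile a strip. One integral then gives the joint law of the maximum, its location, and the number of nodes that the search can visit. Exactness, termination, the runtime and the construction of the Gumbel process all follow from this formula. The proof uses no theory of point processes.

## 1 Introduction

An exact sampler comes with two promises: it stops, and its output has the requested distribution. For rejection sampling both are immediate, because the trials are independent. For A\* sampling [1] neither is. Its proposals sit in a tree whose regions depend on earlier proposals, and it may return a point that it found many steps before stopping.

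The original analysis [1] sorts the tree into a single stream and studies the maximum and the stopping time of that stream separately. Maddison [2] recognized the stream as a Poisson process, so that exactness follows from the mapping theorem. This is now the usual approach. It also underlies the Poisson functional representation [3] and the recent accounts [4, 5, 6]. To apply it to A\* sampling, one needs the basic theory of Poisson processes, a proof that the tree generates one, and a further argument for the runtime.

Our observation is that the tree is easy to compute with directly. The likelihood of all its nodes above a given level depends on that level alone, however space was split. We take the level to be the winning score and integrate. The resulting probabilities add up to one, so even the existence of a winner needs no separate argument.

We state the results in Sections 2–4 and compare with earlier proofs in Section 5. The complete proof is in the Appendix.

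## 2 The Gumbel Process

Write $G\sim\mathrm{Gumbel}(m)$ if $\mathbb P(G\le g)=\exp(-e^{m-g})$, where $m=-\infty$ means $G=-\infty$. Conditioning on $G\le b$ gives $\mathrm{TruncGumbel}(m,b)$.

**Definition** (after [1, 7]). Random variables $G(B)$, indexed by the measurable subsets of $\Omega$, form a *Gumbel process* for a measure $\mu$ if

1. $G(B)\sim\mathrm{Gumbel}(\log\mu(B))$;
2. $G(B_1),\dots,G(B_m)$ are independent whenever $B_1,\dots,B_m$ are disjoint;
3. $G(A\cup B)=\max(G(A),G(B))$.

In [1], independence is required only for a set and its complement.

Throughout, the proposal $\nu$ is a finite nonzero measure on $\Omega$. The function $o:\Omega\to[-\infty,\infty)$ is measurable and bounded above, and the target is
$$\mu(dx)=e^{o(x)}\,\nu(dx).$$
The sampler of [1] has $\Omega=\mathbb R^d$ and $\nu(dx)=e^{i(x)}dx$. We also allow atoms.

## 3 The Top-Down Construction as a Tiling

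The construction of [1] gives each node $v$ of a tree a region $B_v$, a value $G_v$ and a location $X_v$. Let $p(v)$ be the parent of $v$.

> **Algorithm 1: Top-Down Construction.** Begin at the root, with region $\Omega$ and parent value $+\infty$. At each node $v$ with $\nu(B_v)>0$:
>
> 1. Draw $G_v\sim\mathrm{TruncGumbel}(\log\nu(B_v),G_{p(v)})$ and $X_v\sim\nu(\cdot\cap B_v)/\nu(B_v)$, each with fresh randomness.
> 2. Split $B_v$, or $B_v\setminus\{X_v\}$, into finitely many child regions by a rule $\mathit{partition}(B_v,X_v)$.

The rule is arbitrary and may leave a region unsplit. We assume only that $\mathbf 1\{x\in B_v\}$ is jointly measurable in $x$ and the locations of the ancestors of $v$. Call $G_v+o(X_v)$ the *score* of $v$.

**Theorem 1.** *The variables $G(B)=\sup\{G_v+o(X_v):X_v\in B\}$ form a Gumbel process for $\mu$. If $\mu(B)>0$, the supremum is almost surely attained.*

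The case $o=0$ is the correctness of the construction. The general case is the linearity property of [1].

To see the idea, regard $T_v=e^{-G_v}$ as a time, as in [2]. A node then arrives after its parent with an exponential delay of rate $\nu(B_v)$. Measure area by $dt\,\nu(dx)$. The density for $v$ to arrive at $(t,x)$, with $x\in B_v$, and the probability that it has not arrived by time $t$, are the same number:
$$\exp\big(-\text{area of }(T_{p(v)},t]\times B_v\big).$$
Stop the tree at time $\tau$. The rectangles of the nodes that have arrived, together with those of their waiting children, fill the strip $(0,\tau]\times\Omega$. The likelihood is therefore $e^{-\tau\nu(\Omega)}$.

```
  τ  +-------+-------+---------------+
     |       |       |               |
  t₁ +-------●-------+               |
     |               |               |
  t₀ +---------------●---------------+
     |                               |
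  0  +-------------------------------+
                     Ω
```

*Figure 1: Two nodes have arrived by time $\tau$ and three are waiting. Their five rectangles tile the strip.*

## 4 A\* Sampling

The sampler looks for the highest score and generates nodes only when it needs them. It is guided by bounds $M(B)$, depending measurably on the region, with
$$\sup_{x\in B}o(x)\le M(B)\le\bar M<\infty.$$
The second inequality says that regional bounds are no worse than a global one. The termination proof in [1] assumes the same.

> **Algorithm 2: A\* Sampling** [1]. Set $LB=-\infty$. Queue the root with priority $G_{\rm root}+M(\Omega)$. While some queued node has priority greater than $LB$:
>
> 1. Pop a node $p$ of highest priority.
> 2. If $G_p+o(X_p)>LB$, set $(LB,X^*)=(G_p+o(X_p),X_p)$.
> 3. Generate each child $c$ of $p$. If $G_c+M(B_p)>LB$ and $G_c+M(B_c)>LB$, queue $c$ with priority $G_c+M(B_c)$.
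>
> When the loop ends, return $(LB,X^*)$.

**Theorem 2.** *Suppose $\mu(\Omega)>0$. Let $N$ be the number of iterations and put $\rho=\mu(\Omega)/(e^{\bar M}\nu(\Omega))$.*

*(a) $\mathbb P(N>n)\le(1-\rho)^n$ for all $n\ge1$. In particular, the algorithm terminates almost surely.*

*(b) The outputs are independent, with $LB\sim\mathrm{Gumbel}(\log\mu(\Omega))$ and $X^*\sim\mu/\mu(\Omega)$.*

*(c) Suppose $M(B)=\bar M$ for every region, and either $\nu$ gives points zero mass or no points are removed. Then $\mathbb P(N=n)=\rho(1-\rho)^{n-1}$, as for rejection sampling.*

Both theorems come from one formula. Normalize so that $\bar M=0$. Let the best score be $-\log S$, attained at location $Y$, and let $K$ count the nodes with time at most $S$. These are the only nodes that the search can pop. Then
$$\mathbb P(K=n+1,\ S\in ds,\ Y\in dx)=e^{-s\nu(\Omega)}\,\frac{\big(s\nu(\Omega)-s\mu(\Omega)\big)^n}{n!}\;ds\,\mu(dx).$$
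The exponential is the tiling. The next factor places $n$ losing nodes, and $ds\,\mu(dx)$ places the winner. Summing over $n$ gives the output law, and integrating over $(s,x)$ gives the runtime. (If atoms are removed, $K$ also counts some dummy nodes described in the Appendix.)

## 5 Comparison to Earlier Proofs

The proof in [1] has four main parts:

- an induction showing that the sorted nodes have the same law under every splitting rule;
- a calculation of the joint maxima on $B$ and $B^c$;
- an analysis of Gumbel spacings, with an iterated integral, for the runtime;
- an approximation of $o$ by step functions for exactness.

The proof in [2] constructs Poisson processes (its Theorem 2), proves the mapping theorem (Theorem 5), derives the law of the ordered arrivals (Theorem 7), and applies these to perturbations (Lemma 9). It still needs the fact that the tree generates such a process (Section 3.2), and it treats the runtime separately. Shorter arguments are available for an unsplit stream. Flamich and Gündüz [5] sketch a reduction to rejection sampling through uniform order statistics, and Yehudayoff [6] proves exactness on finite sets by Poisson marking and superposition. Those two arguments do not cover the tree.

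Here the tiling replaces the reduction from tree to stream, and the remaining probability theory is one integral with the substitution $t=se^{o(x)}$. We use no max-stability, order statistics, approximation or conditioning on a Poisson process. Nor do we have to show beforehand that only finitely many nodes arrive in bounded time.

Several ingredients are borrowed. Exponential time comes from [2]. Fixing the winner and counting its competitors is how Li and El Gamal [3] analyze the winning index (see also [6]), and for a Poisson process their method would also give the formula above. The expression $e^{-\tau\nu(\Omega)}$ is the classical Janossy density of a Poisson process [8]. The fact that timed points determine a unique tree is familiar from Cartesian trees and treaps [9, 10]. The deterministic part of the proof is the usual argument for A\* search [1, 11]. Our contribution is to read the density off the tree by tiling, at a horizon that depends on the nodes themselves, and to obtain every conclusion from it.

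## 6 Discussion

The argument reverses the usual order of deduction. We find the law of the global maximum first, and the Gumbel process follows by varying $o$. The joint formula also shows that, in case (c), $X^*$ is independent of the pair $(N,LB)$.

Algorithm 1 needs finite total mass in order to draw its root. A Gumbel process for a $\sigma$-finite measure is obtained by running independent trees on countably many pieces of finite mass and taking suprema. The distribution functions multiply, and sets of infinite mass receive the value $+\infty$.

We do not quantify the savings from good regional bounds. Those depend on the geometry of $o$ and on the splitting rule, neither of which enters the proof.

---

# Appendix for "A\* Sampling by Tiling"

Generate the whole tree in advance, and name each node by its address, a finite word of child indices. We make two reductions.

*We may take $\bar M=0$.* Replace $(\nu,o,M)$ by $(e^{\bar M}\nu,\ o-\bar M,\ M-\bar M)$. This adds $\bar M$ to every $G_v$ and leaves $\mu$, $\rho$, the scores and the search unchanged.

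*We may assume that children partition their parent's region.* If $X_v$ is removed, give $v$ a *dummy* child with region $\{X_v\}$, and continue below it without splitting or removal. The search ignores dummy nodes. Each has an ordinary ancestor with the same location and a larger value, so it changes no supremum and is never the unique best node.

Write
$$w=e^{o}\le1,\qquad V=\nu(\Omega),\qquad Z=\mu(\Omega),\qquad \lambda(dt,dx)=dt\,\nu(dx),\qquad T_v=e^{-G_v}.$$
The root's parent has time $0$. For $t\ge T_{p(v)}$ let $R_v(t)=(T_{p(v)},t]\times B_v$. By the definition of the truncated Gumbel, given the ancestors of $v$,
$$\mathbb P(T_v>t)=e^{-\lambda(R_v(t))},\qquad \mathbb P(T_v\in dt,\,X_v\in dx)=\mathbf 1\{x\in B_v\}\,e^{-\lambda(R_v(t))}\,\lambda(dt,dx).\tag{1}$$
If $\nu(B_v)=0$, leave the region unsplit and give $v$ and its descendants time $\infty$ and score $-\infty$. Then (1) still holds for finite $t$.

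## Analysis of the Tree

### The Tiling Lemma

Let $A$ be a measurable set of tuples $z=(z_0,\dots,z_n)$, where $z_j=(t_j,x_j)\in(0,\infty)\times\Omega$. Let $\tau:A\to(0,\infty)$ be measurable with $\tau(z)\ge\max_jt_j$. Call a list $(v_0,\dots,v_n)$ of distinct nodes a *match* if $z=(T_{v_j},X_{v_j})_{j=0}^n$ lies in $A$ and every other node has time greater than $\tau(z)$.

**Lemma.** *The expected number of matches is $\displaystyle\int_Ae^{-V\tau(z)}\,\lambda^{n+1}(dz)$.*

*Proof.* Times increase along branches, so a match contains all ancestors of its members. Fix a list of distinct addresses with this property. Let $\partial$ be the set of children of its members that are not themselves in the list. Say that $z$ *fits* the list if, when each $z_j$ is placed at $v_j$ and regions are computed from the root down, every $x_j$ lies in $B_{v_j}$ and every member is later than its parent.

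The nodes outside the list are all later than $\tau(z)$ exactly when those in $\partial$ are. By (1), the list is a match with probability
$$\int_A\mathbf 1\{z\text{ fits}\}\ \prod_{j=0}^ne^{-\lambda(R_{v_j}(t_j))}\prod_{u\in\partial}e^{-\lambda(R_u(\tau(z)))}\ \lambda^{n+1}(dz).$$
These rectangles tile $(0,\tau(z)]\times\Omega$. Indeed, for each $x$, those whose regions contain $x$ belong to a single path from the root to $\partial$, and their time intervals run end to end from $0$ to $\tau(z)$. So the exponentials multiply to $e^{-V\tau(z)}$.

Almost every $z$ has distinct times, and such a $z$ fits exactly one list. To see this, place its points in order of time. Each point must descend from the root through occupied nodes, always to the child whose region contains its location, and take the first vacant address. Summing over the countably many lists therefore removes the indicator. ∎

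### Joint Distribution of Max, Argmax and Node Count

Assume $Z>0$. For $s>0$ let
$$W_s=\{(t,x):s\,w(x)<t<s\},\qquad\text{so that}\qquad\lambda(W_s)=s(V-Z).$$
Let $E_n$ be the event that there is a node $v$, with $S=T_v/w(X_v)<\infty$, such that exactly $n$ other nodes have time at most $S$ and all $n$ lie in $W_S$.

On $E_n$, every $u\ne v$ has $T_u>S\,w(X_u)$, either because it lies in $W_S$ or because $T_u>S$ and $w\le1$. Since the score of $u$ is $-\log(T_u/w(X_u))$, the node $v$ is the unique best node, with score $-\log S$. In particular, the tree determines $v$ and $n$, and the events $E_n$ are disjoint.

Fix a measurable $D\subseteq(0,\infty)\times\Omega$. Apply the Lemma with
$$\tau(z)=s=t_0/w(x_0),\qquad A=\{z:\ w(x_0)>0,\ (s,x_0)\in D,\ z_1,\dots,z_n\in W_s\}.$$
There are $n!$ matches on $E_n\cap\{(S,X_v)\in D\}$ and none otherwise. Integrate out $z_1,\dots,z_n$ and substitute $t_0=s\,w(x_0)$, which turns $dt_0\,\nu(dx_0)$ into $ds\,\mu(dx_0)$. This gives
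$$\mathbb P\big(E_n,\ (S,X_v)\in D\big)=\int_De^{-Vs}\,\frac{(s(V-Z))^n}{n!}\,ds\,\mu(dx).\tag{2}$$
Taking $D$ to be the whole space,
$$\mathbb P(E_n)=\frac{Z(V-Z)^n}{V^{n+1}}=\rho(1-\rho)^n.\tag{3}$$
These probabilities sum to one, so almost surely some $E_n$ occurs and a unique best node exists. Summing (2) over $n$ instead,
$$\mathbb P(S\in ds,\ X_v\in dx)=Ze^{-Zs}\,ds\cdot\frac{\mu(dx)}{Z}.\tag{4}$$
Thus the best score $-\log S$ is $\mathrm{Gumbel}(\log Z)$, its location has law $\mu/Z$, and the two are independent.

### Correctness of the Construction

*Proof of Theorem 1.* The law of the tree does not involve $o$, so (4) applies with any measurable $f$ bounded above in place of $o$. It gives
$$\mathbb P\Big(\sup_u\{G_u+f(X_u)\}\le0\Big)=\exp\Big(-\int e^f\,d\nu\Big).$$
This also holds when the integral is zero, since then $f(X_u)=-\infty$ almost surely at every generated node. Given disjoint $B_1,\dots,B_m$ and reals $g_1,\dots,g_m$, take $f=o-g_j$ on $B_j$ and $f=-\infty$ elsewhere. Then
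$$\mathbb P\big(G(B_j)\le g_j\text{ for all }j\big)=\prod_{j=1}^m\exp\big(-\mu(B_j)e^{-g_j}\big).$$
This proves properties 1 and 2, and property 3 holds for any supremum. When $\mu(B)>0$, the best node for $m=1$, $B_1=B$ attains $G(B)$. ∎

## Analysis of the Search

### Termination and Correctness

*Proof of Theorem 2(a), (b).* Fix a tree in $E_n$, with best node $v$ and best score $G^*=-\log S$. Exactly $n+1$ nodes have $G_u\ge G^*$. During the search, $LB<G^*$ until $v$ is popped, and $LB=G^*$ afterwards.

Let $a$ lie on the path from the root to $v$, and let $B$ be the region of $a$ or of its parent. Since $G_a\ge G_v$ and $X_v\in B$,
$$G_a+M(B)\ge G_v+o(X_v)=G^*.$$
So each node of this path is queued when it is generated. Until $v$ is popped, the queue therefore holds a node of priority at least $G^*>LB$. Hence the loop continues, and it pops only nodes of priority at least $G^*$. After $v$ is popped, the loop condition imposes the same restriction.

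Because $M\le0$, every popped node has $G_u\ge G^*$. Thus $N\le n+1$, and the output is $(G^*,X_v)$. Now (3) gives (a) and (4) gives (b). ∎

### Runtime Under a Global Bound

*Proof of Theorem 2(c).* Here $M\equiv0$ and no dummy node has finite time. On $E_n$, each of the $n$ nodes in $W_S$ has $G_u>G^*\ge LB$ throughout the search, and so do its ancestors. Each of these is queued when generated, and the loop cannot end while one is queued. All $n$ are therefore popped, as is $v$. So $N=n+1$ on $E_n$, and (3) gives the claim. ∎
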